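\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}

\title{Optimal Power Pricing with Any Number of Price Levels in Multi-User Single-Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An amplify-and-forward relay that knows all channels sells a limited amount of power to $N$ users. Each user values its signal-to-noise ratio minus its payment. Cao, Zhao, and Jing found the revenue-maximizing price when all users pay the same price. We solve the problem for any number $K$ of price levels, where the relay chooses the levels and assigns one to each user. The revenue can be arbitrarily close to $K$ times the single-price optimum. We prove that some optimal tariff groups the users consecutively by channel quality, and we give its prices in closed form up to one scalar root. This leaves at most $N^K$ candidates. We then give an algorithm that always returns an optimal tariff. Under independent Rayleigh fading with mean gains in a fixed range, it needs, with high probability, a number of real operations and scalar roots that is polynomial in $N$, uniformly in $K$. On worst-case channels, computing the optimal revenue to a prescribed number of bits is NP-hard when $K$ is part of the input. Under the exponential time hypothesis, the exponent of the running time must grow linearly in $K$. For one price, we show that $N\log N$ is the optimal order of complexity for algebraic computation trees.
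\end{abstract}

\section{Introduction}
A relay spends its own power when it forwards the signals of other nodes, and payment gives it a reason to do so. Relay power has therefore been allocated through buyer--seller games \cite{WHL}, auctions \cite{HHCP}, and bargaining \cite{CJZ}. Our starting point is the work of Cao, Zhao, and Jing \cite{CZJ}. In their model, an amplify-and-forward (AF) relay announces one unit price, and $N$ users share its power according to the Kalai--Smorodinsky bargaining solution (KSBS). Their main result \cite[Theorem 1]{CZJ} identifies the optimal price among at most $N$ explicit candidates, in $O(N\log N)$ operations.

The relay in \cite{CZJ} already knows the channels of every user, so it has the information needed to charge different prices. Individual prices have been studied for interference in femtocell networks \cite{KZM} and for relaying in spectrum sharing \cite{ASND}. With a limited number of prices, the seller must also decide which users share a price. The closest work on this question is by Li and Huang \cite{LH}, who treat a capacity-limited provider and utilities of the form $\theta_i\ln(1+s_i)$. They replace each price class by one equivalent group, obtain consecutive classes, and enumerate the consecutive partitions. Their search is polynomial for a fixed number of prices. We take the equivalent group and the consecutive form of the answer from them. Their analysis relies on the logarithm and does not cover the AF utility.

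A related literature bounds the revenue that is lost by using few prices \cite{MS,BCW}. Recently, Jin and Li \cite{JL} obtained such bounds for any number of prices in large markets with unit-demand buyers and limited stock. Our concern is the exact optimum of a given network.

In this paper, we keep the network, the utilities, and the bargaining rule of \cite{CZJ}, and allow $K$ prices. We prove three results.
\begin{itemize}
\item Theorem \ref{th-price} gives an optimal tariff for every $K$ and every power budget. Its case $K=1$ is a simpler form of the main theorem of \cite{CZJ}. The main step is an exchange argument showing that the relay gains nothing by splitting a user between two prices.
\item Theorem \ref{th-fading} gives an algorithm that is always exact. Under independent Rayleigh fading with mean gains in a fixed range, its cost is, with high probability, bounded by a polynomial whose degree does not depend on $K$.
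\item Theorem \ref{th-lower} gives worst-case lower bounds. The $O(N\log N)$ cost in \cite{CZJ} is optimal for algebraic computation trees. Computing the optimal revenue to high precision is NP-hard for unrestricted $K$, and needs an exponent linear in $K$ under the exponential time hypothesis.
\end{itemize}

Section \ref{sec-review} collects the background, and Section \ref{sec-model} sets up the game. The results are proved in Section \ref{sec-sol}. Section \ref{sec-disc} comments on their use and their limits, Section \ref{sec-num} works out two examples, and Section \ref{sec-conc} concludes.

\section{Review of Game Theory and Complexity}\label{sec-review}
\subsection{Stackelberg Game and KSBS}
The leader of a Stackelberg game commits to an action while anticipating the response of the followers. Here that response is a bargaining outcome. Suppose Player $i$ has disagreement utility $u_{i,0}$ and best attainable utility $u_i^I>u_{i,0}$. The KSBS \cite{KS} makes the ratio $(u_i-u_{i,0})/(u_i^I-u_{i,0})$ the same for all such players, and makes this common value as large as possible.

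\subsection{Two Facts from Complexity Theory}\label{sec-facts}
An algebraic computation tree works on real inputs, using the four arithmetic operations, square roots, and sign tests. Ben-Or \cite{BenOr} proved that a tree which decides membership in a subset of $\mathbb{R}^N$ with $M$ connected components has depth $\Omega(\log M)-O(N)$.

The Subset Sum problem asks whether some subset of $n$ given positive integers has a given sum. It is NP-complete. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. By the sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT, ETH implies that, for some $c_0>0$, Subset Sum on $n$ integers of $O(n)$ bits cannot be solved in time $O(2^{c_0n})$.

\section{Game Model for Relay Pricing with $K$ Prices}\label{sec-model}
\subsection{Network Model}
We use the network of \cite{CZJ}. There are $N$ users on orthogonal channels and one AF relay with power budget $P>0$. User $i$ transmits with power $Q_i$. Its direct, user--relay, and relay--destination channels are $h_i$, $f_i$, and $g_i$, and all noises have unit variance. Let $a_i\triangleq Q_i|f_i|^2>0$ and $G_i\triangleq|g_i|^2>0$, and define
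\begin{equation}
w_i\triangleq\frac{a_i+1}{G_i},\qquad \theta_i\triangleq\sqrt{\frac{a_i}{w_i}}.
\end{equation}
We call $w_i$ the \emph{weight} and $\theta_i$ the \emph{quality} of User $i$. The parameter $b_i$ of \cite{CZJ} equals $\theta_i^2$. Every positive pair $(\theta_i,w_i)$ can occur, since the inverse map is
\begin{equation}\label{eq-inv}
a_i=w_i\theta_i^2,\qquad G_i=\theta_i^2+1/w_i.
\end{equation}
If the relay spends power $P_i$ on User $i$, the signal-to-noise ratio (SNR) after maximum-ratio combining is $a_iP_i/(P_i+w_i)+Q_i|h_i|^2$.

\subsection{Pricing and Bargaining Model}
Fix $K$ with $1\le K\le N$. A \emph{tariff} is a vector of positive unit prices $(\lambda_1,\dots,\lambda_N)$ with at most $K$ distinct entries. The relay announces a tariff, and User $i$ has utility
\begin{equation}
u_i=\frac{a_iP_i}{P_i+w_i}+Q_i|h_i|^2-\lambda_iP_i .
\end{equation}
Its disagreement utility is $u_{i,0}=Q_i|h_i|^2$. The utility is strictly concave in $P_i$. Its maximizer on $[0,P]$ is the ideal demand
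\begin{equation}\label{eq-demand}
P_i^I=\min\left\{P,\ w_i\max\left\{0,\ \theta_i/\sqrt{\lambda_i}-1\right\}\right\}.
\end{equation}
As in \cite{CZJ}, the users select the KSBS among the allocations with $0\le P_i\le P_i^I$ and $\sum_iP_i\le P$. We need only two properties of the outcome.
\begin{itemize}
\item[(A1)] $0\le P_i\le P_i^I$ for all $i$, and $\sum_iP_i\le P$.
\item[(A2)] If $\sum_iP_i^I\le P$, then $P_i=P_i^I$ for all $i$.
\end{itemize}
Property (A2) holds because the common ratio in the KSBS can then reach its largest value, $1$. Let $R_K$ be the supremum of the revenue $\sum_i\lambda_iP_i$ over all tariffs. The problem of \cite{CZJ} is the case $K=1$.

\section{Relay Pricing Solutions}\label{sec-sol}
We first determine which users should share a price, and then find the prices. The last two subsections study the cost of the computation. Unless stated otherwise, the users are sorted so that $\theta_1\ge\dots\ge\theta_N$.

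\subsection{Grouping of the Users}
We describe a price class by the power it buys, and we allow the weight of a user to be divided among classes. Let $y_{ik}$ be the weight of User $i$ in Class $k$, and let $p_k$ be the power sold to that class. Put
\[
W_k\triangleq\sum_iy_{ik},\quad A_k\triangleq\sum_i\theta_iy_{ik},\quad
t_k\triangleq\frac{A_k}{W_k+p_k},\quad q_k\triangleq\frac{p_k}{W_k+p_k},
\]
with $t_k=q_k=0$ if $W_k+p_k=0$. Consider the relaxed problem
\begin{equation}\label{eq-rel}
V\triangleq\max_{y_{ik},\,p_k\ge0}\ \sum_{k=1}^Kp_kt_k^2\qquad
\text{s.t.}\quad\sum_ky_{ik}\le w_i\ \ \forall i,\qquad\sum_kp_k\le P .
\end{equation}
The feasible set is compact. The objective is continuous because $0\le t_k\le\theta_1$. Hence the maximum exists, and it is positive.

\begin{lemma}\label{lem-upper}
$R_K\le V$.
\end{lemma}
\begin{IEEEproof}
Fix a tariff. For each of its prices $\lambda$, form a class $k$ from the users who buy positive power at that price, with their full weights. Let $p_k$ be their total power. By (A1) and (\ref{eq-demand}), a nonempty class satisfies $p_k\le A_k/\sqrt{\lambda}-W_k$, that is, $\lambda\le t_k^2$. The class therefore pays at most $p_kt_k^2$.
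\end{IEEEproof}

A \emph{cut} is a list of integers $\m=(m_1,\dots,m_L)$ with $1\le L\le K$ and $0=m_0<m_1<\dots<m_L\le N$. Its $k$th \emph{block} consists of Users $m_{k-1}+1,\dots,m_k$. The users after $m_L$ belong to no block.

\begin{lemma}\label{lem-cut}
Problem (\ref{eq-rel}) has an optimal solution whose nonempty classes are the blocks of a cut, with every member at full weight.
\end{lemma}
\begin{IEEEproof}
Merging users of equal quality, and adding their weights, does not change $V$. We may thus assume that the $\theta_i$ are distinct.

Take an optimal solution. Delete the classes with $p_kW_k=0$, merge classes with equal $t_k$, and set $y_{ik}=0$ whenever $\theta_i=t_k$. The number $t_k$ is determined by the equation
\[
\sum_iy_{ik}(\theta_i-t_k)=p_kt_k ,
\]
so these steps change neither the remaining values $t_k$ nor the objective. We are left with $L\ge1$ classes that satisfy $t_1>\dots>t_L>0$ and $0<q_k<1$. Regard all unused weight as Class $L+1$.

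The partial derivatives of the objective are
\begin{equation}\label{eq-partial}
\frac{\partial(p_kt_k^2)}{\partial p_k}=t_k^2(1-2q_k),\qquad
\frac{\partial(p_kt_k^2)}{\partial y_{ik}}=2q_kt_k(\theta_i-t_k)\triangleq\ell_k(\theta_i).
\end{equation}
Power can be moved between classes or withheld. Hence $t_k^2(1-2q_k)$ has a common value $\mu\ge0$ for all $k\le L$. The line $\ell_k$ then has slope $2q_kt_k=t_k-\mu/t_k>0$. With $\ell_{L+1}\triangleq0$, the slopes of $\ell_1,\dots,\ell_{L+1}$ are strictly decreasing. Weight can also be moved, so
\begin{equation}\label{eq-best}
y_{ik}>0\quad\Longrightarrow\quad\ell_k(\theta_i)=\max_{j\le L+1}\ell_j(\theta_i).
\end{equation}

We claim that no user has weight in two classes. A split between a class $k\le L$ and Class $L+1$ would give $\theta_i=t_k$ by (\ref{eq-best}), which we have excluded.

Suppose that User $i$ has weight in Classes $k<j\le L$. Put $s=t_k$ and $\gamma=1-s/\theta_i$. Move weight $zs/\theta_i$ of this user, together with power $\gamma z$, from Class $k$ to Class $j$. This is feasible for small $z$ of either sign. It lowers $A_k$ by $sz$ and $W_k+p_k$ by $z$, so $t_k$ stays equal to $s$. For Class $j$, write
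\[
S=W_j+p_j+z,\qquad t=\frac{A_j+sz}{S},\qquad q=\frac{p_j+\gamma z}{S}.
\]
Then $dt/dz=(s-t)/S$ and $dq/dz=(\gamma-q)/S$. The objective $Y(z)$ therefore satisfies
\[
Y'(z)=\gamma(t^2-s^2)+2qt(s-t)=(s-t)\left[2qt-\gamma(s+t)\right].
\]
Optimality gives $Y'(0)=0$. Since $s>t$, we have $\gamma=2qt/(s+t)$ at $z=0$. Consequently,
\[
Y''(0)=\frac{s-t}{S}\left[2t(\gamma-q)+(2q-\gamma)(s-t)\right]=\frac{2q(s-t)^3}{S(s+t)}>0 .
\]
This contradicts optimality and proves the claim.

Finally, let users with $\theta_i>\theta_{i'}$ lie in Classes $k$ and $k'$. By (\ref{eq-best}), the line $\ell_k-\ell_{k'}$ is nonnegative at $\theta_i$ and nonpositive at $\theta_{i'}$. Its slope is thus nonnegative, so $k\le k'$. Hence Classes $1,\dots,L$ are the blocks of a cut.
\end{IEEEproof}

\subsection{Optimal Relay Power Prices}
Fix a cut $\m$. From now on, $W_k$ and $A_k$ refer to its $k$th block. The mean quality $\bar\theta_k\triangleq A_k/W_k$ is non-increasing in $k$. It remains to divide the power among the blocks:
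\begin{equation}\label{eq-sub}
\text{Sub-problem }\m:\qquad F(\m)\triangleq\max_{p_k\ge0,\ \sum p_k\le P}\ \sum_{k=1}^Lr_k(p_k),\qquad
r_k(p)\triangleq\frac{pA_k^2}{(W_k+p)^2}.
\end{equation}

The function $(1-x)/(1+x)^3$ decreases from $1$ to $0$ on $[0,1]$. Its derivative $(2x-4)/(1+x)^4$ lies in $[-4,-1/8]$ there. Let $\xi$ be its inverse, extended by $\xi(v)=0$ for $v\ge1$. Then $\xi(0)=1$, and $1/4\le-\xi'\le8$ on $[0,1)$. Solving the cubic gives
\[
\xi(v)=\frac{2}{\sqrt{3v}}\sinh\left(\tfrac13\operatorname{arsinh}\left(3\sqrt{3v}\right)\right)-1,\qquad0<v\le1 .
\]
For $\mu\ge0$, define also
\[
H(\theta,\mu)\triangleq\max_{x\ge0}\left\{\frac{\theta^2x}{(1+x)^2}-\mu x\right\}.
\]
The derivative of $x/(1+x)^2$ is $(1-x)/(1+x)^3$, so the unique maximizer is $x=\xi(\mu/\theta^2)$.

\begin{proposition}\label{prop-sub}
If $\sum_kW_k\le P$, let $\mu=0$. Otherwise, let $\mu$ be the unique root of
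\begin{equation}\label{eq-root}
\sum_{k=1}^LW_k\,\xi(\mu/\bar\theta_k^2)=P .
\end{equation}
The unique solution of (\ref{eq-sub}) is $p_k=W_k\,\xi(\mu/\bar\theta_k^2)$, and
\begin{equation}\label{eq-dual}
F(\m)=\min_{\nu\ge0}\Phi_{\m}(\nu),\qquad\Phi_{\m}(\nu)\triangleq\nu P+\sum_kW_kH(\bar\theta_k,\nu).
\end{equation}
Moreover, $p_k>0$ if and only if
\begin{equation}\label{eq-active}
\sum_{j<k}W_j\,\xi(\bar\theta_k^2/\bar\theta_j^2)<P .
\end{equation}
\end{proposition}
\begin{IEEEproof}
The left side of (\ref{eq-root}) is continuous in $\mu$. It decreases strictly from $\sum_kW_k$ to $0$ on $[0,\bar\theta_1^2]$, so $\mu$ is well defined.

We have $r_k(p)-\nu p\le W_kH(\bar\theta_k,\nu)$, with equality only at $p=W_k\xi(\nu/\bar\theta_k^2)$. Hence $F(\m)\le\Phi_{\m}(\nu)$ for all $\nu\ge0$. The stated powers are feasible and satisfy $\mu(P-\sum_kp_k)=0$. They therefore attain $\Phi_{\m}(\mu)$, and no other feasible powers do.

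Finally, $p_k>0$ means $\mu<\bar\theta_k^2$. This holds exactly when the left side of (\ref{eq-root}), evaluated at $\bar\theta_k^2$, is below $P$. The terms with index at least $k$ vanish at that point, which gives (\ref{eq-active}).
\end{IEEEproof}

Call a cut \emph{active} if all its blocks receive positive power. In any cut, the blocks with positive power come first and include Block 1. Condition (\ref{eq-active}) involves only the first $k$ blocks. Thus every nonempty prefix of an active cut is active. Also, deleting the blocks without power from any cut leaves an active cut with the same value of $F$.

\begin{theorem}\label{th-price}
For every network, every $P>0$, and every $K\le N$,
\[
R_K=V=\max_{\m}F(\m),
\]
where the maximum is over at most $N^K$ cuts. Let $\m$ be any active cut that attains it, with powers $p_k$ from Proposition \ref{prop-sub}. Charge the users of Block $k$ the price
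\begin{equation}\label{eq-price}
\lambda^{(k)}=\left(\frac{A_k}{W_k+p_k}\right)^2,
\end{equation}
and charge the users after $m_L$ the price $\lambda^{(L)}$. This tariff earns $R_K$. Under it, every user receives its ideal demand, and the users after $m_L$ demand nothing.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lem-cut} gives $V=\max_{\m}F(\m)$. A cut is a nonempty subset of $\{1,\dots,N\}$ with at most $K$ elements, so there are at most $N^K$ cuts.

The blocks and powers of $\m$ solve (\ref{eq-rel}), and $q_kt_k>0$ for every block. Removing weight from a block cannot increase the objective. By (\ref{eq-partial}), this gives $\theta_i\ge t_k$ for every user of Block $k$. Adding unused weight to Block $L$ cannot increase the objective either, so $\theta_i\le t_L$ for $i>m_L$.

At the prices $\lambda^{(k)}=t_k^2$, the users after $m_L$ thus demand nothing. In Block $k$, the numbers $w_i(\theta_i/t_k-1)$ are nonnegative and sum to $p_k\le P$. By (\ref{eq-demand}), they are the ideal demands. The total demand is at most $P$, so (A2) shows that the revenue is $\sum_kp_kt_k^2=V$. Lemma \ref{lem-upper} completes the proof.
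\end{IEEEproof}

For $K=1$, write $W^{(m)}=\sum_{i\le m}w_i$, $A^{(m)}=\sum_{i\le m}w_i\theta_i$, and $p^{(m)}=\min\{P,W^{(m)}\}$. The theorem becomes
\begin{equation}\label{eq-one}
R_1=\max_{1\le m\le N}\ p^{(m)}\left(\frac{A^{(m)}}{W^{(m)}+p^{(m)}}\right)^2,
\end{equation}
and the squared factor at a maximizing $m$ is an optimal price. This solves the problem of \cite[Theorem 1]{CZJ} without its preliminary water-filling step or its three cases per interval.

The next lemma measures what the additional prices can gain. Bounds of this type are known in price discrimination \cite{MS}, and we check that the bound is tight for relay networks.

\begin{lemma}\label{lem-gain}
For each $K$, the supremum of $R_K/R_1$ over all networks and power budgets is $K$.
\end{lemma}
\begin{IEEEproof}
Each class of a solution of (\ref{eq-rel}) is, by itself, feasible for $K=1$. Hence $R_K\le KR_1$. For the converse, take $D>1$, $N=K$, $\theta_i=D^{-i}$, $w_i=D^{2i}$, and $P=\sum_iw_i$. The cut $(1,\dots,K)$ earns $K/4$, while (\ref{eq-one}) gives $R_1\le\frac14(1-1/D)^{-2}$. Let $D\to\infty$.
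\end{IEEEproof}

Both of the remaining subsections use the derivatives of $H$.

\begin{lemma}\label{lem-H}
Let $\theta^2>\mu\ge0$, $x=\xi(\mu/\theta^2)$, $t=\theta/(1+x)$, and $v=\mu/t^2$. Then $0\le v<1$, and
\[
x=\frac{t^2-\mu}{t^2+\mu},\qquad\theta=\frac{2t^3}{t^2+\mu},\qquad\frac{\partial\theta}{\partial t}=\frac{2(1+3v)}{(1+v)^2}\ge2 .
\]
Moreover, $H=(t-\mu/t)(\theta-t)$, $H_\mu=-x$, and
\[
H_\theta=\frac{2tx}{1+x}=t-\frac{\mu}{t},\qquad H_{\theta\theta}=\frac{(1+v)^3}{2(1+3v)}\in\left[\tfrac12,1\right].
\]
\end{lemma}
\begin{IEEEproof}
The equation defining $\xi$ reads $\mu=t^2(1-x)/(1+x)$, where $0<x\le1$. This gives the range of $v$ and the formulas for $x$ and $\theta$. Next, $H=(t^2-\mu)x$ with $x=\theta/t-1$. The maximizer is unique, so the envelope theorem gives $H_\mu$ and $H_\theta$. Finally, $H_{\theta\theta}=(1+v)/(\partial\theta/\partial t)$. The bounds follow from $(1+v)^2\le1+3v\le(1+v)^3$ on $[0,1]$.
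\end{IEEEproof}

\subsection{Exact Computation under Rayleigh Fading}
Enumerating all cuts is expensive when $K$ is large. We instead solve a rounded problem, use it to discard most cuts, and refine the rounding until few cuts remain. Adaptive rounding, analyzed by showing that random data isolate the optimum, is due to Beier and V\"ocking \cite{BV} for binary programs with random linear objectives or constraints. Our objective is not linear in the random data. We obtain the isolation from the convexity of $V$ in the qualities.

We count operations on real numbers, and an evaluation of $\xi$ counts as one operation. Sub-problems, each of which needs one root of (\ref{eq-root}), are counted separately.

Let $J\ge KN$ be an integer and put $\epsilon=K/J$. The function $\bar r_k(p)\triangleq r_k(\min\{p,W_k\})$ is concave and non-decreasing, with $\bar r_k(0)=0$. Using it in place of $r_k$ does not change $F$. Define
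\[
F_J(\m)\triangleq\max\Big\{\sum_k\bar r_k(n_kP/J):\ n_k\in\{0,1,\dots\},\ \sum_kn_k\le J+K\Big\}.
\]
Then
\begin{equation}\label{eq-grid}
F(\m)\le F_J(\m)\le(1+\epsilon)F(\m).
\end{equation}
For the first inequality, round the optimal powers up to multiples of $P/J$. For the second, divide the grid powers by $1+\epsilon$ and use concavity.

Let $U_J(\m)$ be the largest value of $F_J$ over the cuts that have $\m$ as a prefix, including $\m$ itself. Let $U_J(\emptyset)$ be its largest value over all cuts. A cut is \emph{promising} if it is active and $(1+\epsilon)U_J(\m)\ge U_J(\emptyset)$.

\begin{lemma}\label{lem-list}
Every optimal active cut is promising. Every promising cut is a prefix of an active cut $\m'$ with $F(\m')\ge(1-2\epsilon)R_K$. In $O(NJ^3)$ operations, one can either list all promising cuts or find that there are more than $J$ of them.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq-grid}), we have $R_K\le U_J(\emptyset)\le(1+\epsilon)R_K$. An optimal cut has $U_J(\m)\ge R_K$, which proves the first claim.

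If $\m$ is promising, an extension that attains $U_J(\m)$ has $F\ge R_K/(1+\epsilon)^2\ge(1-2\epsilon)R_K$. Delete its blocks without power. By (\ref{eq-active}), no block of $\m$ is deleted. This proves the second claim.

For the third, let $T(m,k,n)$ be the largest grid revenue from at most $k$ consecutive blocks that start at User $m+1$ and use at most $n$ units of size $P/J$. It is zero if $k=0$ or $m=N$. Otherwise,
\[
T(m,k,n)=\max_{m<m'\le N,\ 0\le n'\le n}\left\{\bar r_{(m,m']}(n'P/J)+T(m',k-1,n-n')\right\},
\]
where $\bar r_{(m,m']}$ belongs to the block $m+1,\dots,m'$. With prefix sums of $w_i$ and $w_i\theta_i$, the table costs $O(KN^2J^2)=O(NJ^3)$ operations. It contains $U_J(\emptyset)=T(0,K,J+K)$.

Nonempty prefixes of promising cuts are promising. A depth-first search that extends only promising cuts therefore finds all of them. With the current cut, store the best grid revenue $E(n)$ of its blocks for each budget $n\le J+K$. Adding a block updates $E$ in $O(J^2)$ operations, and
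\[
U_J(\m)=\max_n\left\{E(n)+T(m_L,K-L,J+K-n)\right\}.
\]
Activity is tested by (\ref{eq-active}). Each cut has at most $N$ extensions by one block. If we stop as soon as $J+1$ promising cuts are found, the search costs $O(NJ^3)$ operations.
\end{IEEEproof}

\begin{algorithm}
\caption{Optimal tariff with at most $K$ prices.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\theta_i$ and $w_i$, sort the users, and set $J=KN$.
\STATE Search for the promising cuts as in Lemma \ref{lem-list}.
\STATE If there are more than $J$ of them, double $J$ and return to Step 2.
\STATE Solve the sub-problem of each promising cut by Proposition \ref{prop-sub}.
\STATE Output the tariff of Theorem \ref{th-price} for the best of these cuts.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th-fading}
Algorithm \ref{alg} returns an optimal tariff on every network. If its last round has parameter $J$, it uses $O(NJ^3)$ operations and at most $J$ sub-problems.

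Fix $K\le N$, $P>0$, $\delta\in(0,1)$, and $\kappa\ge1$. Suppose that $a_1,G_1,\dots,a_N,G_N$ are independent exponential random variables with means in $[1/\kappa,\kappa]$. Then, with probability at least $1-\delta$, the last round has
\begin{equation}\label{eq-J}
J\le C_\kappa\,KN^6\delta^{-3}\ln^8(4N/\delta),
\end{equation}
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}
\begin{IEEEproof}
The algorithm stops at the latest when $J\ge N^K$. Its correctness and cost follow from Lemma \ref{lem-list}, since the cost bounds of the rounds form a geometric series. We prove (\ref{eq-J}) in three steps. In the first two, the users keep their original labels, so they are independent.

\emph{Step 1: The distribution of the qualities.} The Jacobian of (\ref{eq-inv}) has absolute value $2\theta G\le2G^{3/2}$. The density of $(\theta_i,w_i)$ therefore satisfies
\[
\rho_i(\theta,w)\le2\kappa^2G^{3/2}e^{-(a+G)/\kappa}.
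\]
Since $G=(a+1)/w$, this is at most $\min\{1,w^{-3/2}\}$ times a constant that depends only on $\kappa$. Hence $\int_0^\infty\sup_\theta\rho_i(\theta,w)\,dw\le\phi$ for some $\phi=\phi(\kappa)\ge1$. Fubini's theorem gives the following rule.

\begin{itemize}
\item[$(*)$] Suppose that, for every value of $w_i$ and of the parameters of the other users, an event confines $\theta_i$ to a set of length at most $l$. Then the event has probability at most $\phi l$.
\end{itemize}

Put $\Lambda^2=\kappa\ln(4N/\delta)>1$. Except with probability $\delta/2$, all $a_i$ and $G_i$ are at most $\Lambda^2$. By (\ref{eq-demand}), User $i$ never pays more than $a_i/4$. On this event, therefore,
\begin{equation}\label{eq-box}
\theta_i\le\Lambda,\qquad w_i\ge\Lambda^{-2},\qquad R_K\le N\Lambda^2/4 .
\end{equation}
Let $J$ be the first member of the doubling sequence for which
\[
d\triangleq\epsilon^{1/3}\le\frac{\delta}{258\,\phi N^2\Lambda^5}.
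\]
This $J$ is not random, and it satisfies (\ref{eq-J}). Put $\tau=8N\Lambda^4d^2$, so that $\tau<1$. By $(*)$, the probability that some two qualities differ by less than $d$ is at most $\phi N^2d$.

\emph{Step 2: Second differences of $V$.} Fix the weights, and let (\ref{eq-rel}) define $V(\bt)$ for all $\bt\in\mathbb{R}^N$. The feasible set does not depend on $\bt$. At each feasible point, the objective is a convex quadratic in $\bt$. Hence $V$ is convex, and
\[
\Delta_i\triangleq V(\bt+\tau\mathbf e_i)+V(\bt-\tau\mathbf e_i)-2V(\bt)\ge0,
\]
where $\mathbf e_i$ is the $i$th unit vector.

The derivative of the objective in $\theta_i$ is $\sum_k2q_kt_ky_{ik}$. For a nonempty class,
\[
|2q_kt_k|=2q_k(1-q_k)|A_k|/W_k\le\|\bt\|_\infty/2 .
\]
Thus $V$ is $w_i\Lambda$-Lipschitz in $\theta_i$ on the region $\|\bt\|_\infty\le2\Lambda$.

Fix the other qualities in $(0,\Lambda]$, and put $D(\theta_i)=V(\bt)-V(\bt-\tau\mathbf e_i)$. Then $\Delta_i=D(\theta_i+\tau)-D(\theta_i)$, so
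\[
\int_0^\Lambda\Delta_i\,d\theta_i=\int_\Lambda^{\Lambda+\tau}D-\int_0^\tau D\le2w_i\Lambda\tau^2 .
\]
By Markov's inequality, the set of $\theta_i\in(0,\Lambda]$ with $\Delta_i\ge w_i\tau d/8$ has length at most $16\Lambda\tau/d=128N\Lambda^5d$.

Apply $(*)$ to each user. Together with Step 1, the exceptional probabilities add up to at most $\delta/2+129\phi N^2\Lambda^5d\le\delta$. Outside these events, (\ref{eq-box}) holds, any two qualities differ by at least $d$, and
\begin{equation}\label{eq-flat}
\Delta_i<w_i\tau d/8\qquad\text{for all }i .
\end{equation}

\emph{Step 3: Few cuts are promising.} Assume these three properties, and sort the users. For an active cut $\m$, let $\alpha_i(\m)=2q_kt_k$ if User $i$ is in Block $k$, and let $\alpha_i(\m)=0$ if $i>m_L$. Keep the blocks and powers of $\m$ fixed while $\theta_i$ varies. Convexity of the objective gives
\[
V(\bt\pm\tau\mathbf e_i)\ge F(\m)\pm\tau w_i\alpha_i(\m).
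\]

Fix an optimal active cut $\m^*$, and let $\m$ be active with $F(\m)\ge(1-2\epsilon)R_K$. Use the plus sign for the cut with the larger $\alpha_i$ and the minus sign for the other. This yields
\[
\Delta_i\ge\tau w_i\,|\alpha_i(\m)-\alpha_i(\m^*)|-2\epsilon R_K .
\]
By (\ref{eq-box}), we have $2\epsilon R_K\le w_iN\Lambda^4d^3=w_i\tau d/8$. With (\ref{eq-flat}), it follows that
\begin{equation}\label{eq-close}
|\alpha_i(\m)-\alpha_i(\m^*)|<d/4\qquad\text{for all }i .
\end{equation}

Consider the drop $\alpha_i-\alpha_{i+1}$ of an active cut. It is zero unless $i$ is an entry of the cut. By Lemma \ref{lem-H}, $\alpha_i=H_\theta(\bar\theta_k,\mu)$ on Block $k$. Adjacent block means differ by at least $d$, and $H_{\theta\theta}\ge1/2$ between them. The drop is therefore at least $d/2$ at every entry other than the last.

By (\ref{eq-close}), the drops of $\m$ and $\m^*$ differ by less than $d/2$. Hence $m_1,\dots,m_{L-1}$ are entries of $\m^*$. Conversely, an entry of $\m^*$ below $m_{L-1}$ is not the last entry of $\m^*$, so it is an entry of $\m$. Thus $\m$ consists of a possibly empty prefix of $\m^*$, followed by one more entry.

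There are at most $KN$ cuts of this form, and their nonempty prefixes have the same form. By Lemma \ref{lem-list}, at most $KN\le J$ cuts are promising. The algorithm thus stops in this round or earlier.
\end{IEEEproof}

\subsection{Worst-Case Complexity}
We now show that the polynomial bound does not extend to all channels unless $\mathrm{P}=\mathrm{NP}$. An instance of the \emph{selection problem} consists of an even number $K$, finite sets $\mathcal S_1,\dots,\mathcal S_{K/2}$ of nonnegative integers that each contain $0$, and an integer $B\ge0$. It is solvable if one can choose an element from each set so that the sum is $B$.

In the network below, heavy users force each set to receive two prices. Light users between them offer one grouping for each element of the set. All these groupings have almost the same value of $\Phi_{\m}(1)$, but they use different amounts of power.

\begin{lemma}\label{lem-red}
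From an instance of the selection problem, one can construct in polynomial time a network with rational $a_i$, $G_i$, and $P$, together with rational numbers $R^0$ and $\beta>0$, with the following property. If the instance is solvable, then $R_K\ge R^0-\beta$. Otherwise, $R_K\le R^0-3\beta$.
\end{lemma}
\begin{IEEEproof}
Let $M\ge1$ be the largest of $1$, $B$, and the elements of the sets. Put
\[
\eta=\frac{c}{K^{12}M^3},\qquad\zeta=180K^3M\eta,\qquad\beta=\frac{\eta^2}{32K},
\]
where $c>0$ is a sufficiently small absolute rational constant. All constants in the $O(\cdot)$ terms below are absolute and do not depend on $c$. We have
\begin{equation}\label{eq-err}
K\zeta=O(c/K^2),\qquad K^2\zeta^2=O(c\eta),\qquad K^2\zeta^3=O(c\beta).
\end{equation}

Write $H(\theta)=H(\theta,1)$ and $X(\theta)=\xi(1/\theta^2)$. Both functions are smooth on $[3,6]$. For $t\in[2,3]$, let $\vartheta_t=2t^3/(t^2+1)\in[3.2,5.4]$. By Lemma \ref{lem-H}, the tangent lines of $H$ and $X$ at $\vartheta_t$ are
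\[
\ell_t(\theta)=\left(t-\frac1t\right)(\theta-t),\qquad\chi_t(\theta)=1+\frac{2(\theta-3t)}{t(t^2+3)} .
\]

\emph{Step 1: Construction.} For the set $\mathcal S_j$, put $s=3-(2j-1)/K$ and $t=3-2j/K$. Create two users of weight $1$, called \emph{anchors}, with qualities $\vartheta_s$ and $\vartheta_t$. By Lemma \ref{lem-H}, any two of the $K$ anchors are at least $2/K$ apart.

The lines $\ell_s$ and $\ell_t$ meet at $\sigma=st(s+t)/(st+1)$. Integration by parts gives $\int_{\vartheta_t}^{\vartheta_s}H''(\theta)(\sigma-\theta)\,d\theta=0$. Since $1/2\le H''\le1$, the point $\sigma$ lies between the two anchors, at distance at least $(\vartheta_s-\vartheta_t)/4\ge1/(2K)$ from each. Substitution gives
\[
e\triangleq\chi_t(\sigma)-\chi_s(\sigma)=\frac{2(s-t)^3(s+t)}{(st+1)(s^2+3)(t^2+3)}\ge\frac{1}{180K^3}.
\]

Write $\mathcal S_j=\{0=n_0<n_1<\dots<n_b\}$. Put $z_l=\eta n_l/e$ and $Z=z_b\le\zeta$, and define
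\[
\Psi(z)=\tfrac12H''(\vartheta_s)(\sigma-\vartheta_s)^2z^2+\tfrac12H''(\vartheta_t)(\sigma-\vartheta_t)^2(Z-z)^2 .
\]
For $l=1,\dots,b$, create a \emph{light} user of weight $\omega_l=z_l-z_{l-1}$. Its quality $\sigma_l$ is the solution of the linear equation
\begin{equation}\label{eq-light}
\omega_l\left[\ell_s(\sigma_l)-\ell_t(\sigma_l)\right]=\Psi(z_{l-1})-\Psi(z_l).
\end{equation}
The slope of $\ell_s-\ell_t$ is at least $1/K$. The function $\Psi$ is strictly convex, with $\Psi'=O(\zeta)$ on $[0,Z]$. Hence $\sigma_1>\dots>\sigma_b$ and $\sigma_l=\sigma+O(K\zeta)$. By (\ref{eq-err}), the light users lie strictly between their two anchors.

Finally, put
\begin{align*}
C_j&=H(\vartheta_s)+H(\vartheta_t)+\sum_l\omega_l\ell_t(\sigma_l)+\Psi(0),&
D_j&=X(\vartheta_s)+X(\vartheta_t)+Z\chi_t(\sigma),\\
P&=\sum_jD_j-\eta B,&R^0&=P+\sum_jC_j .
\end{align*}
Here $P>0$, because $D_j\ge6/5$ and $\eta B\le c$. By Lemma \ref{lem-H} and (\ref{eq-inv}), all these numbers and the channel parameters are rational and computable in polynomial time.

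\emph{Step 2: Irregular cuts.} Call a cut \emph{regular} if it has $K$ blocks with one anchor in each. Since $H''\ge1/2$, every block satisfies
\[
W_kH(\bar\theta_k)\le\sum_{i\in\text{Block }k}w_i\left[H(\theta_i)-\tfrac14(\theta_i-\bar\theta_k)^2\right].
\]
An irregular cut either has two anchors in one block or leaves an anchor out. In the first case, the squared terms subtract at least $1/(2K^2)$. In the second case, a term $H(\vartheta_t)\ge1.8$ is missing. Moreover, $H\ge0$ and $P+\sum_iw_iH(\theta_i)=R^0+O(K\zeta)$. By (\ref{eq-dual}) and (\ref{eq-err}), every irregular cut has
\[
F(\m)\le\Phi_{\m}(1)\le R^0+O(K\zeta)-\frac{1}{2K^2}\le R^0-3\beta .
\]

\emph{Step 3: Regular cuts.} For each $j$, a regular cut joins the first $l$ light users to the upper anchor and the rest to the lower anchor. We say that it selects $n_l\in\mathcal S_j$. Every selection arises in this way. Let $\Sigma$ be the sum of the selected elements.

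Consider a block with anchor $\vartheta$ and light users of total weight $\omega\le\zeta$. Let $\ell$ and $\chi$ be the tangent lines at $\vartheta$. The block has weight $W=1+\omega$ and mean $\bar\theta=\vartheta+y/(1+\omega)$, where
\[
y=\sum\omega_l(\sigma_l-\vartheta)=\omega(\sigma-\vartheta)+O(K\zeta^2)=O(\zeta).
\]
Here and in the next display, the sum runs over the light users of the block. Taylor's formula gives
\begin{align*}
WH(\bar\theta)&=H(\vartheta)+\sum\omega_l\ell(\sigma_l)+\tfrac12H''(\vartheta)(\sigma-\vartheta)^2\omega^2+O(K\zeta^3),\\
WX(\bar\theta)&=X(\vartheta)+\omega\chi(\sigma)+O(K\zeta^2).
\end{align*}
The two blocks of $\mathcal S_j$ have $\omega=z_l$ and $\omega=Z-z_l$. The right side of (\ref{eq-light}) telescopes, so their values of $WH$ add up to $C_j+O(K\zeta^3)$. Since $ez_l=\eta n_l$, their values of $WX$ add up to $D_j-\eta n_l+O(K\zeta^2)$. Sum over $j$, and use $H_\mu(\theta,1)=-X(\theta)$ and (\ref{eq-err}). This gives
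\begin{equation}\label{eq-phi}
\Phi_{\m}(1)=R^0+O(c\beta),\qquad\Phi_{\m}'(1)=\eta(\Sigma-B)+O(c\eta).
\end{equation}

The function $\Phi_{\m}$ is convex on $[0,\infty)$. On $[0,2]$ it satisfies
\[
\Phi_{\m}''(\nu)=-\sum_k\frac{W_k}{\bar\theta_k^2}\,\xi'\!\left(\frac{\nu}{\bar\theta_k^2}\right)\in\left[\frac{K}{144},\,K\right],
\]
because $1/4\le-\xi'\le8$, $3\le\bar\theta_k\le6$, and $K\le\sum_kW_k\le9K/8$.

If $\Sigma=B$, then $|\Phi_{\m}'(1)|=O(c\eta)<K/144$. The minimum in (\ref{eq-dual}) is then attained in $[0,2]$, and
\[
F(\m)\ge\Phi_{\m}(1)-\frac{72}{K}\Phi_{\m}'(1)^2\ge R^0-O(c\beta)\ge R^0-\beta .
\]
If $\Sigma\ne B$, then $|\Phi_{\m}'(1)|\ge\eta/2$. Move $\nu$ from $1$ by $\eta/(2K)$ in the direction of descent. This gives
\[
F(\m)\le\Phi_{\m}(1)-\frac{\eta^2}{8K}=\Phi_{\m}(1)-4\beta\le R^0-3\beta .
\]
The lemma now follows from Step 2 and Theorem \ref{th-price}.
\end{IEEEproof}

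In the \emph{revenue problem}, the input consists of $K$, a network with rational parameters, and a rational $\beta>0$, with total binary length $I$. The task is to compute $R_K$ with an error smaller than $\beta$. By Theorem \ref{th-price}, this takes time $N^KI^{O(1)}$. Indeed, each $\Phi_{\m}$ is an explicit convex function with Lipschitz constant at most $P+\sum_iw_i$, and it can be minimized over $[0,\theta_1^2]$ by ternary search.

\begin{theorem}\label{th-lower}
\begin{enumerate}
\item[(a)] The revenue problem is NP-hard.
\item[(b)] If ETH holds, there is $c_1>0$ such that, for every sufficiently large fixed even $K$, the revenue problem cannot be solved in time $O(I^{c_1K})$.
\item[(c)] For $K=1$, every algebraic computation tree that finds an optimal price for all networks with $N$ unsorted users has depth $\Omega(N\log N)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) By Lemma \ref{lem-red}, comparing the computed value with $R^0-2\beta$ decides the selection problem. Subset Sum is the case in which every $\mathcal S_j$ has two elements.

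(b) We use the grouping argument familiar from lower bounds for $k$-SUM \cite{PW}. Split a Subset Sum instance with $n$ integers of $O(n)$ bits into $K/2$ groups of size at most $\lceil2n/K\rceil$. Let $\mathcal S_j$ be the set of subset sums of Group $j$. For an absolute constant $C$, Lemma \ref{lem-red} builds the network in time $2^{Cn/K}n^{O(1)}$, which also bounds $I$. An $O(I^{c_1K})$ algorithm would then solve Subset Sum in time $2^{Cn/K}+2^{Cc_1n}$, up to a factor that is polynomial in $n$ for fixed $K$. For $c_1<c_0/C$ and $K>C/c_0$, this contradicts the consequence of ETH stated in Section \ref{sec-facts}.

(c) Given $\bt\in(0,\infty)^N$, take $w_i=1$ and $P=N$. At a single price, the KSBS sells $\min\{P,\sum_iP_i^I\}$ units of power \cite[Lemma 4]{CZJ}. An optimal price therefore yields $R_1$ in $O(N)$ further operations.

Let $\theta_{(1)}\ge\dots\ge\theta_{(N)}$ be the sorted qualities. Put $v_m=\sqrt m-\sqrt{m-1}$ and $E_m=\sum_{i\le m}(v_i-\theta_{(i)})$. By (\ref{eq-one}), we have $R_1\le1/4$ if and only if $E_m\ge0$ for all $m$. The sequence $\gamma_m=v_m+\theta_{(m)}$, extended by $\gamma_{N+1}=0$, is strictly decreasing. Summation by parts gives
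\[
\sum_iv_i^2-\sum_i\theta_i^2=\sum_{m=1}^NE_m(\gamma_m-\gamma_{m+1}).
\]
The two conditions $R_1\le1/4$ and $\sum_i\theta_i^2=\sum_iv_i^2$ thus hold together exactly when all $E_m$ vanish. This means that $\bt$ is a permutation of $(v_1,\dots,v_N)$. With $O(N)$ extra depth, the tree therefore decides membership in a set of $N!$ isolated points. Ben-Or's bound gives the result.
\end{IEEEproof}

\section{Discussion}\label{sec-disc}
The relay needs the same channel knowledge as in \cite{CZJ}. It must also be able to hold each user to its assigned price, so we assume that users neither misreport their channels nor resell power. Theorems \ref{th-price} and \ref{th-fading} use the KSBS only through (A1) and (A2). They remain valid for any sharing rule with these two properties. The direct links play no role in the solution.

The difficulty in Theorem \ref{th-lower}(a) comes from the power budget. If $P\ge\sum_iw_i$, then $\mu=0$ for every cut and $F(\m)=\sum_kA_k^2/(4W_k)$. Maximizing this sum is a form of Fisher's one-dimensional grouping problem \cite{Fisher}, and dynamic programming over the block ends takes $O(KN^2)$ operations.

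The hardness also concerns high precision only. By (\ref{eq-grid}), the table entry $U_J(\emptyset)$ always estimates $R_K$ within a factor $1+K/J$. We have not optimized the exponents in Theorem \ref{th-fading}, which are large. For a few price levels, direct enumeration by Theorem \ref{th-price} has the better bound.

\section{Numerical Examples}\label{sec-num}
The values below are rounded evaluations of the formulas in Section \ref{sec-sol}.

First take the static three-user network of \cite{CZJ}, with $Q_i=10$, $P=10^{1.5}$, and power gains equal to inverse squared distances. After sorting, the pairs $(\theta_i^2,w_i)$ are
\[
(6.684\times10^{-3},\ 44),\qquad(3.636\times10^{-3},\ 27.5),\qquad(1.205\times10^{-3},\ 35.45).
\]
For $K=1$, the best cut is $(2)$, with price $2.60\times10^{-3}$ and revenue $0.0821$. For $K=2$, the best cut is $(1,2)$, with $\mu=9.78\times10^{-4}$. Its prices are $2.96\times10^{-3}$ and $2.01\times10^{-3}$, and its revenue is $0.0846$. The two served users have similar qualities, and the gain is about $3\%$.

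Next take the network of Lemma \ref{lem-gain} with $K=2$ and $D=10$. Both users have $a_i=1$, and their relay--destination gains differ by $20$ dB. Here $R_1=121/404$ and $R_2=1/2$, so the second price raises the revenue by about $67\%$.

\section{Conclusion}\label{sec-conc}
We have extended the optimal single price of Cao, Zhao, and Jing to any number of prices assigned by a relay that knows all channels. Some optimal tariff serves consecutive blocks of users, and one scalar multiplier determines the prices of those blocks. Under independent Rayleigh fading with mean gains in a fixed range, an optimal tariff is found with high probability using polynomially many real operations and scalar roots, whatever the number of prices. For arbitrary channels and high precision, an exponent linear in the number of prices is sufficient and, under ETH, necessary.

\end{document}
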